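\documentclass[fleqn,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\ox}{\overline{x}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Exact Rate and Law of the Limit of Variable Bregman Stochastic Coordinate Descent at Regular Minimizers: a Sharp Phase Transition for Almost Every Kernel Sequence}
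\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds allow a continuum of minimizers, so the solution returned by stochastic coordinate descent is a random point. We study its distribution for the variable Bregman stochastic coordinate descent (VBSCD) method with scalar blocks. We consider runs that converge, without terminating, to a regular minimizer of a nonconvex and nonsmooth composite problem. This is a local minimizer with the level-set subdifferential error bound, strict complementarity, $C^3$ smoothness in the free coordinates and an irreducible Hessian. The kernel weights tend to $1$ within subexponentially shrinking intervals. We first show that the almost sure linear rate is exactly a Lyapunov exponent $\chi$. Let $d\ge1$ be the local dimension of the solution set and $h$ the entropy of the sampling. For almost every sequence of weights, the law of the limit has dimension $\min\{d,h/\chi\}$. If $d\chi<h$, it has a density on the solution set, and the sampled coordinates cannot be recovered from the limit. If $d\chi>h$, it is singular, and the limit reveals which free coordinate was updated at all but a vanishing fraction of the iterations. The exact rate and the singularity also hold for a constant kernel. The density statement can fail for a constant kernel.
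\end{abstract}

\section{Introduction}
We study the output of stochastic coordinate descent on the problem
\[
\mbox{(P)}\qquad\min_{x\in\RR^N}\qquad F(x)=f(x)+\sum_{i=1}^{N}g_i(x_i),
\]
where $f$ is smooth and the $g_i$ are semi-convex functions of one variable, such as the $\ell_1$, SCAD and MCP penalties.

Zhao and Zhu~\cite{ZZ} analyze this problem under a level-set error bound, which does not require minimizers to be isolated. The limit of the iterates is then a random variable, and they study it through its mean. We ask for its whole distribution. The answer is governed by the exact speed of convergence: a slow method spreads its output over the solution set, while a fast one confines it to a fractal subset that records the history of the run.

\subsection{Notations and assumptions}
We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B(x;r)$ for closed balls, $e_i$ for coordinate vectors, $\partial$ for the limiting subdifferential and $\mathcal H^d$ for Hausdorff measure. Given $\ox$, put $\oF=F(\ox)$ and $[F\le\oF]=\{x:F(x)\le\oF\}$. The lower and upper local dimensions of a finite measure $\mu$ at $x$ are the lower and upper limits of $\log\mu(\mathbb B(x;r))/\log r$ as $r\to0$. When they agree, their value is $\dim(\mu,x)$.

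\begin{assumption}\label{a1}
\begin{itemize}
\item[\rm(i)] $f$ is $C^1$, and each $\nabla_if$ is $L$-Lipschitz in the variable $x_i$.
\item[\rm(ii)] Each $g_i:\RR\to(-\infty,\infty]$ is proper and lower semicontinuous, and $g_i(t)+\frac\rho2t^2$ is convex.
\end{itemize}
\end{assumption}

The method uses kernels $K_i:\RR\to\RR$, a stepsize $\epsilon>0$ and amplitudes $\gamma_k$.

\begin{assumption}\label{a2}
\begin{itemize}
\item[\rm(i)] Each $K_i$ is $C^3$ with $K_i''\ge\kappa>0$.
\item[\rm(ii)] $0<\gamma_k\le\overline\gamma<1$, $\gamma_k\to0$ and $\frac1k\log\gamma_k\to0$.
\item[\rm(iii)] $\epsilon\max\{L,\rho\}<(1-\overline\gamma)\kappa$.
\end{itemize}
\end{assumption}

Both assumptions hold throughout the paper. Since $L$ is a coordinatewise constant, (iii) admits the long steps used in coordinate descent. The amplitudes may be very small, for instance $\gamma_k=10^{-9}e^{-\sqrt k}$.

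\subsection{Variable Bregman Stochastic Coordinate Descent method}
An array $u=(u_{k,i})$ with entries in $[-1,1]$ defines the \emph{kernel sequence}
\[
K^k(x)=\sum_{i=1}^N(1+\gamma_ku_{k,i})K_i(x_i).
\]
Let $D_i(t,y)=K_i(y)-K_i(t)-K_i'(t)(y-t)$. For $|w-1|\le\overline\gamma$, let $T_i(x,w)$ be obtained from $x$ by replacing $x_i$ with
\[
\arg\min_{y\in\RR}\Big\{\nabla_if(x)(y-x_i)+g_i(y)+\frac w\epsilon D_i(x_i,y)\Big\}.
\]
This subproblem is strongly convex. With these kernels, the method of~\cite{ZZ} reads as follows.

\medskip
\noindent\rule{\textwidth}{1.2pt}\\
{\bf VBSCD}\\
Fix $x^0\in\operatorname{dom}F$. For $k=0,1,\dots$, draw $i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past, and set
\[
x^{k+1}=T_{i(k)}\big(x^k,\,1+\gamma_ku_{k,i(k)}\big).
\]
\noindent\rule{\textwidth}{1.2pt}
\medskip

The choice $u=0$, $K_i(t)=t^2/2$ is classical randomized proximal coordinate descent. The starting point $x^0$ is arbitrary and fixed. The array $u$ is also fixed before the run, and the probability $\PP$ refers to the indices alone. ``Almost every $u$'' refers to the product $\QQ$ of the uniform laws on $[-1,1]$. The laws in our theorems are never averaged over $u$.

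\subsection{Error bound and regular minimizers}
\begin{definition}[Level-set subdifferential error bound (LS-EB) \cite{ZD,ZZ}]
LS-EB holds at $\ox$ if there are $c_0,\eta>0$ such that
\[
\dist(x,[F\le\oF])\le c_0\dist(0,\partial F(x))
\]
whenever $\|x-\ox\|\le\eta$ and $\oF<F(x)<\oF+\eta$.
\end{definition}

\begin{definition}[Regular minimizer]\label{d:reg}
A local minimizer $\ox$ of $F$ is regular if the following hold.
\begin{itemize}
\item[\rm(i)] LS-EB holds at $\ox$, and $f$ is $C^3$ near $\ox$.
\item[\rm(ii)] Each coordinate $i$ is either \emph{free}, meaning that $g_i$ is $C^3$ near $\ox_i$, or \emph{pinned}, meaning that $-\nabla_if(\ox)\in\operatorname{int}\partial g_i(\ox_i)$.
\item[\rm(iii)] The set $S$ of free coordinates has $s\ge2$ elements, and the Hessian $H$ of $F$ at $\ox$ in these coordinates is irreducible: the graph on $S$ joining $i$ and $j$ when $H_{ij}\ne0$ is connected.
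\end{itemize}
\end{definition}

For example, a zero-residual solution of a smooth underdetermined least squares problem is regular if the Jacobian $J$ is surjective and $J^\top J$ is irreducible.

We attach three numbers $d$, $h$ and $\chi$ to a regular minimizer. Replace every pinned index by the letter $0$. The indices then become independent letters $\omega_k\in S\cup\{0\}$ with probabilities $\pi_i=1/N$ for $i\in S$ and $\pi_0=1-s/N$. Put $C_0=I$ and
\[
a_i=\frac1{K_i''(\ox_i)/\epsilon+g_i''(\ox_i)},\qquad C_i=I-a_iHe_ie_i^\top\qquad(i\in S).
\]
These matrices preserve the range of $H$. Define
\[
d=\dim\ker H,\qquad h=-\sum_i\pi_i\log\pi_i,
\]
\[
\chi=-\lim_{k\to\infty}\frac1k\,\EE\log\big\|C_{\omega_{k-1}}\cdots C_{\omega_0}|_{\operatorname{ran}H}\big\|.
\]
For a smooth problem, $h=\log N$. We write $d(x)$, $h(x)$, $\chi(x)$ when the point matters.

Let $\cE$ be the event that $\{x^k\}$ converges to a regular minimizer $x^\infty$ and is not eventually constant. Our object is the measure
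\[
\mu_u(A)=\PP\big(\cE,\ d(x^\infty)\ge1,\ x^\infty\in A\big).
\]
On $\cE$, the \emph{record} of the run is the sequence $(i(k))$ with the indices pinned at $x^\infty$ replaced by $0$. A \emph{decoder} is a Borel map from $\RR^N$ to sequences in $\{0,\dots,N\}$. It may depend on the problem, on $x^0$ and on the parameters of the method, including $u$. It \emph{succeeds} on a run if its value at $x^\infty$ agrees with the record outside a set of iterations of density zero.

\subsection{Related works}
Upper bounds on the rate of stochastic coordinate descent are known under strong convexity~\cite{Nes,RT} and under error bounds~\cite{PN,ZZ,YJLY}. Lyapunov exponents describe the typical rate of the linear randomized Kaczmarz iteration~\cite{AWL} and the instability of saddle points for coordinate descent~\cite{CLL,CLL2}. We know of no earlier result on the dimension or the absolute continuity of the limit for problems of the form (P).

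The closest work is in fractal geometry (see Table~\ref{t1}). The simplest instance of our question is the Bernoulli convolution~\cite{Erd,Sol}, as Example~\ref{ex} shows. Peres, Simon and Solomyak~\cite{PSS} proved a threshold between entropy and contraction for similarities of the line with random multiplicative errors. Jordan, Pollicott and Simon~\cite{JPS} treated affine contractions with an independent additive error for each finite word. From these papers and from~\cite{PS} we take the strategy of estimating, on average over parameters, the chance that two runs end close together.

Their transversality arguments do not apply directly here. The maps $T_i$ are nonlinear and are not contractions. Each weight moves the iterate in one direction only, and different runs share the same weights. The new step is Proposition~\ref{p:trans}. It extracts $d$ independent directions from an arbitrary set of iterations of positive density on which two typical runs disagree.

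\begin{table}[htbp]
\centering\small
\caption{Results on the rate and on the limit}\label{t1}
\begin{tabular}{|p{2.6cm}|p{5.7cm}|p{6cm}|}
\hline
{\bf Paper}&{\bf Setting}&{\bf Results}\\\hline
\cite{Nes,RT,PN}&Coordinate descent; strong convexity or Luo--Tseng error bound&Linear upper bounds for expected values\\\hline
\cite{ZZ}&VBSCD; LS-EB&Linear upper bounds for $\EE F(x^k)$ and $\EE x^k$\\\hline
\cite{PSS,JPS}&Randomly perturbed affine iterated function systems&Dimension and absolute continuity\\\hline
This paper&VBSCD at regular minimizers; every $u$&Exact rate; singularity if $d\chi>h$\\\hline
This paper&The same; almost every $u$&Dimension formula; sharp threshold for density and for recovery\\\hline
\end{tabular}
\end{table}

\subsection{Main contributions and outline of this paper}
For every $u$, almost surely on $\cE$, we prove that $\|x^k-x^\infty\|=e^{-\chi(x^\infty)k+o(k)}$ (Theorem~\ref{t:rate}). For almost every $u$ we prove the following.
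\begin{itemize}
\item[(i)] $\dim(\mu_u,x)=\min\{d(x),h(x)/\chi(x)\}$ for $\mu_u$-almost every $x$ (Theorem~\ref{t:dim}).
\item[(ii)] Where $d\chi<h$, the law has a density on the solution set and every decoder fails almost surely (Theorem~\ref{t:slow}).
\item[(iii)] Where $d\chi>h$, the law is singular and some decoder succeeds almost surely (Theorems~\ref{t:every} and~\ref{t:fast}).
\end{itemize}
Both regimes occur at ordinary stepsizes. For well-conditioned least squares with $m$ equations, unit columns and a fixed stepsize, the transition happens when $N/m$ is of order $\log N$ (Corollary~\ref{c:ls}).

All results concern the event $\cE$. It has probability one in Corollary~\ref{c:ls}(ii), and probability close to one for the starting points in Remark~\ref{r:prob}. We do not use the almost sure confinement stated in \cite[Proposition 4.1]{ZZ}. We do not treat vector blocks, or density and recovery when $d\chi=h$. The decoder uses the exact limit and is not claimed to be efficient.

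Section~\ref{s:basic} gives a normal form for the coordinate mappings. Section~\ref{s:rate} finds the exact rate. Section~\ref{s:law} studies the law of the limit.

\section{Basic properties of coordinate Bregman mappings}\label{s:basic}
Fix a regular minimizer $\ox$. Let $X$ be the affine space of points whose pinned coordinates agree with those of $\ox$. Near $\ox$ in $X$, let $G(x)\in\RR^S$ be the gradient of $F$ in the free coordinates.

The matrix $H$ is positive semidefinite and has no zero row, so $H_{ii}>0$. Since $\nabla^2_{ii}f\le L<\kappa/\epsilon$, we have
\begin{equation}\label{e:aH}
0<a_iH_{ii}<1\qquad(i\in S).
\end{equation}
In particular, each $C_i$ is invertible. Put $V_0=\ker H$ and $V_1=\operatorname{ran}H$, and define
\[
\Phi(x)=z=(p,q)=\big(\operatorname{proj}_{V_0}(x-\ox),\ \operatorname{proj}_{V_1}G(x)\big).
\]
The derivative $\Phi'(\ox)v=(\operatorname{proj}_{V_0}v,Hv)$ is invertible, so $\Phi$ is a $C^2$ chart of $X$ near $\ox$. For $i\in S$ put
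\[
b_i=-a_i\Phi'(\ox)e_i,\qquad \overline B_iq=\langle e_i,q\rangle b_i,\qquad A_iz=z+\overline B_iq,
\]
and let $A_0=I$. The $q$-component of $A_iz$ is $C_iq$.

Statement (i) below is the usual identification argument (see~\cite{Wri}). Statement (ii) is a composite form of the known implication from error bounds to the Morse--Bott property~\cite{RB}.

\begin{proposition}[Normal form]\label{p:normal}
The following hold near $\ox$, for $|w-1|\le\overline\gamma$.
\begin{itemize}
\item[\rm(i)] If $i$ is pinned, the $i$-th coordinate of $T_i(x,w)$ equals $\ox_i$.
\item[\rm(ii)] The critical points of $F$ form the $d$-dimensional manifold $\cM=\{x\in X:q=0\}$. They are regular minimizers with the same $S$, $d$ and $h$. On $X$, the difference $F-\oF$ lies between two positive multiples of $\|q\|^2$.
\item[\rm(iii)] If $i$ is free, $T_i(\cdot,w)$ acts on $X$ as $z\mapsto z+B_i(z,w)q$. Here $B_i$ is $C^1$, $B_i(0,1)=\overline B_i$, and $\partial_wB_i(0,1)=-c_i\overline B_i$ with $c_i>0$.
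\end{itemize}
\end{proposition}

\begin{proof}
(i) For $x$ near $\ox$, the number $-\nabla_if(x)-\frac w\epsilon(K_i'(\ox_i)-K_i'(x_i))$ lies in $\partial g_i(\ox_i)$. This is the optimality condition for $y=\ox_i$.

(ii) Let $i$ be pinned. The map $t\mapsto\partial g_i(t)+\rho t$ is monotone, and $\partial g_i(\ox_i)$ contains an interval around $-\nabla_if(\ox)$. Hence $\dist(0,\partial F(x))$ is bounded away from zero for $x\notin X$ near $\ox$. For $x\in X$ near $\ox$ it equals $\|G(x)\|$. So nearby critical points lie in $\cM$.

Conversely, let $x(p)=\Phi^{-1}(p,0)$. The map $p\mapsto G(x(p))$ has derivative $H|_{V_0}=0$ at $0$, so it is $\frac1{2c_0}$-Lipschitz near $0$. Suppose that $F(x(p))>\oF$ with $p$ small, and let $y$ be a point of $[F\le\oF]$ nearest to $x(p)$. Then $y$ is close to $\ox$, so it is a local minimizer. Thus $y=x(p')$ and $G(y)=0$. By LS-EB,
\[
\|x(p)-y\|\le c_0\|G(x(p))\|\le\tfrac12\|p-p'\|\le\tfrac12\|x(p)-y\|,
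\]
a contradiction. Hence $F=\oF$ on $\cM$, and $\cM$ consists of local minimizers.

At a point of $\cM$ the kernel of the Hessian contains the tangent space. The rank cannot drop near $\ox$, so the two coincide. Conditions (ii) and (iii) of Definition~\ref{d:reg} persist by continuity. LS-EB persists because the first paragraph gives $\dist(x,\cM)\le C\dist(0,\partial F(x))$ near $\ox$. The bounds on $F-\oF$ follow from Taylor's formula in $q$.

(iii) The new coordinate $y$ solves
\[
\nabla_if(x)+g_i'(y)+\tfrac w\epsilon\big(K_i'(y)-K_i'(x_i)\big)=0,
\]
so it is a $C^2$ function of $(x,w)$. This equation says that $y-x_i=-a_i(x,w)G_i(x)$, where
\[
a_i(x,w)^{-1}=\int_0^1\big(\tfrac w\epsilon K_i''+g_i''\big)(x_i+t(y-x_i))\,dt.
\]
Since $G$ vanishes on $\{q=0\}$, we have $G(x)=\Xi(x)q$ with
\[
\Xi(x)=\int_0^1\partial_q(G\circ\Phi^{-1})(p,tq)\,dt.
\]
The map $\Xi(\ox)$ is the inclusion of $V_1$. So the update has the stated form with the $C^1$ matrix
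\[
B_i(z,w)=-a_i(x,w)\Big(\int_0^1\Phi'(x+t(y-x_i)e_i)\,dt\Big)e_ie_i^\top\Xi(x).
\]
At $z=0$ this equals $(a_i(\ox,w)/a_i)\overline B_i$, which gives $c_i=a_iK_i''(\ox_i)/\epsilon$.
\end{proof}

We next study the linearized dynamics. Let $\vartheta$ be the shift on letter sequences $\omega=(\omega_k)$. A probability $\nu$ on the projective space of $\RR^S$ is \emph{stationary} if $\nu=\sum_i\pi_i(C_i)_*\nu$.

We use two classical facts about independent, identically distributed invertible matrices taking finitely many values. The normalized logarithm of the norm of their product converges almost surely to the top Lyapunov exponent~\cite{FKes}. If they have no common invariant subspace other than $\{0\}$ and the whole space, then the mean one-step logarithmic growth under \emph{every} stationary measure equals this exponent~\cite{Fur,FK}. The proof of (ii) below is Furstenberg's argument with subspaces of maximal mass~\cite{Fur}.

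\begin{lemma}\label{l:lin}
\begin{itemize}
\item[\rm(i)] $0<\chi\le\frac1{N(s-d)}\sum_{i\in S}\log\frac1{1-a_iH_{ii}}$.
\item[\rm(ii)] A stationary measure gives zero mass to every subspace that does not contain $V_1$. If it is carried by $V_1$, then $\int\sum_i\pi_i\log(\|C_i\theta\|/\|\theta\|)\,d\nu(\theta)=-\chi$.
\item[\rm(iii)] Almost surely, the $p$-component of $A_{\omega_{k-1}}\cdots A_{\omega_0}$ converges to a linear map $\Pi(\omega):V_0\times V_1\to V_0$ with $\Pi(\omega)(p,0)=p$. If $0\ne\xi\in V_0$ and $z=(p,q)$ has $q\ne0$, then $\langle\xi,\Pi(\omega)z\rangle\ne0$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $H^+$ be the pseudoinverse. For $q\in V_1$,
\begin{equation}\label{e:energy}
\langle C_iq,H^+C_iq\rangle=\langle q,H^+q\rangle-a_i(2-a_iH_{ii})\langle e_i,q\rangle^2.
\end{equation}
So the products contract $V_1$ geometrically in mean square, and Jensen's inequality gives $\chi>0$. The determinant of $C_i$ on $V_1$ is $1-a_iH_{ii}$. The upper bound follows because $\|M\|^{s-d}\ge|\det M|$ for every linear map $M$ of $V_1$.

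(ii) For $n\ge1$ we have $C_i^n=I-\beta He_ie_i^\top$, where $\beta=(1-(1-a_iH_{ii})^n)/H_{ii}$ is nonzero by \eqref{e:aH}. Let $U\ne\{0\}$ be a subspace invariant under some power of each $C_i$. If $U$ contains a vector with nonzero $i$-th entry, then it contains $He_i$. By irreducibility of $H$ it contains all columns of $H$, so $U\supseteq V_1$. In particular the $C_i$ act irreducibly on $V_1$, which gives the formula for $\chi$.

Suppose that some subspace not containing $V_1$ has positive mass. Consider such subspaces of minimal dimension. Any two meet in a null set, so a finite nonempty family of them has maximal mass. By stationarity, and because $C_iV_1=V_1$, each $C_i^{-1}$ permutes this family. Each member is therefore invariant under a power of each $C_i$. It must contain $V_1$, a contradiction.

(iii) The $q$-component decays exponentially almost surely, so $\Pi$ exists. It satisfies $\Pi(\omega)=\Pi(\vartheta\omega)A_{\omega_0}$. Put $\psi(\omega)=\Phi'(\ox)^\top\Pi(\omega)^\top\xi$. This vector is nonzero because $\langle\psi,\xi\rangle=\|\xi\|^2$.

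From $A_i\Phi'(\ox)=\Phi'(\ox)C_i^\top$ we get $\psi(\omega)=C_{\omega_0}\psi(\vartheta\omega)$. So the direction of $\psi$ has a stationary law. Write $z=\Phi'(\ox)v$. Then $v\notin V_0$, so $v^\perp$ does not contain $V_1$. Since $\langle\xi,\Pi z\rangle=\langle\psi,v\rangle$, statement (ii) finishes the proof.
\end{proof}

\section{Exact linear convergence rate of VBSCD}\label{s:rate}
A finite or infinite sequence $(Y_k)$ is a \emph{$\zeta$-pseudo-orbit} if
\[
\|Y_{k+1}-C_{\omega_k}Y_k\|\le\zeta\|Y_k\|.
\]
We allow $Y_k\in V_1$ or $Y_k\in V_1\times V_1$. In the second case the matrices act on each factor.

\begin{lemma}\label{l:pseudo}
Let $0<\delta<\chi/2$. There are $\zeta_0,c>0$ and an almost surely finite measurable function $\Gamma(\omega)$ with the following properties.
\begin{itemize}
\item[\rm(i)] Every $\zeta_0$-pseudo-orbit satisfies $\|Y_k\|\le\Gamma(\omega)e^{-(\chi-\delta/2)k}\|Y_0\|$.
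\item[\rm(ii)] Let $(q_k)$ be a $\zeta_0$-pseudo-orbit in $V_1$ with $q_0\neq0$, where $q_k$ is a function of $\omega_0,\dots,\omega_{k-1}$. Then $q_k\ne0$ for all $k$. Almost surely,
\[
\limsup_{k\to\infty}\big|\tfrac1k\log\|q_k\|+\chi\big|\le\delta/2,
\]
and the set of $k$ with $\min_{i\in S}|\langle e_i,q_k\rangle|<c\|q_k\|$ has upper density at most $\delta/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose $l$ so that a product $M$ of $l$ matrices, restricted to $V_1$, has $\EE\log\|M\|\le-(\chi-\delta/6)l$. There are finitely many such products. So for small $\zeta_0$, the norm of a pseudo-orbit is multiplied by at most $e^{\delta l/6}\|M\|$ over a block with product $M$. Apply the strong law of large numbers to consecutive blocks.

(ii) The $C_i$ are invertible, so $q_k\ne0$ when $\zeta_0$ is small. Let $\theta_k=q_k/\|q_k\|$, taken up to sign. For a continuous function $\varphi(\theta,i)$, let $\mathsf m(\varphi)$ be the maximum of $\int\sum_i\pi_i\varphi(\theta,i)\,d\nu$ over the stationary measures carried by $V_1$.

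There is $l$ such that, for exact orbits from any direction, the expected average of $\varphi(\theta_k,\omega_k)$ over $l$ steps is at most $\mathsf m(\varphi)+\delta/8$. Otherwise a weak limit of the averaged laws would be a stationary measure exceeding $\mathsf m(\varphi)$.

For small $\zeta_0$, the direction of a pseudo-orbit stays close for $l$ steps to that of the exact orbit with the same start. So the conditional expectation of each block average is at most $\mathsf m(\varphi)+\delta/4$. The strong law for bounded martingale differences gives
\[
\limsup_{t\to\infty}\frac1t\sum_{k<t}\varphi(\theta_k,\omega_k)\le\mathsf m(\varphi)+\delta/4\qquad\mbox{a.s.}
\]
First take $\varphi=\pm\log\|C_i\theta\|$, for which $\mathsf m(\varphi)=\mp\chi$ by Lemma~\ref{l:lin}(ii). The quantity $\log(\|q_{k+1}\|/\|q_k\|)$ differs from $\log\|C_{\omega_k}\theta_k\|$ by $O(\zeta_0)$, so the first claim follows.

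Next take $\varphi_c=\max\{0,\min\{1,2-\min_j|\langle e_j,\theta\rangle|/c\}\}$. As $c\downarrow0$, this decreases to the indicator of the coordinate hyperplanes. None of them contains $V_1$, so they are null for every stationary measure. Dini's theorem on the compact set of these measures gives $\mathsf m(\varphi_c)\le\delta/4$ for some $c$. The second claim follows.
\end{proof}

The iterates may leave a neighborhood of $\ox$, so we compare them with a globally defined system. Fix $0<\zeta\le\zeta_0$. Replace $B_i(z,w)$ by $B_i(\iota(z),w)$, where $\iota$ is $C^1$ and $1$-Lipschitz, equals the identity near $0$, and has values in a small ball. Discard the first $k_0$ iterations, with $k_0$ large, and renumber from zero. With $B_0=0$, we obtain the \emph{$\zeta$-model}
\begin{equation}\label{e:model}
z_{k+1}=z_k+B_{\omega_k}\big(z_k,\,1+\gamma_ku_{k,\omega_k}\big)q_k,\qquad q_0\ne0.
\end{equation}
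For all $z$ and all weights that can occur, it satisfies
\begin{equation}\label{e:bounds}
\|B_i-\overline B_i\|\le\zeta,\qquad\|\partial_wB_i+c_i\overline B_i\|\le\zeta,\qquad\|\partial_zB_i\|\le\Lambda,
\end{equation}
where $\Lambda>0$ does not depend on $\zeta$.

In the model, $(q_k)$ is a $\zeta$-pseudo-orbit and $\|p_{k+1}-p_k\|\le C\|q_k\|$. So whenever $\Gamma(\omega)<\infty$, for every $u$, the model converges to a point $(p_\infty,0)$ and
\begin{equation}\label{e:tail}
\|q_k\|\le\|z_k-(p_\infty,0)\|\le C\,\Gamma(\omega)e^{-(\chi-\delta/2)k}\|q_0\|.
\end{equation}

\begin{proposition}[Reduction to the model]\label{p:local}
Prescribe a number $\zeta\in(0,\zeta_0]$ for each regular minimizer $\ox$ and each $\delta\in\{\frac1{16},\frac1{17},\dots\}$ with $\delta<\chi(\ox)/2$. Then there is a countable family of \emph{charts} $(\ox,\delta,U)$, with $U$ an open neighborhood of $\ox$, such that the following hold.
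\begin{itemize}
\item[\rm(i)] Each regular minimizer $x$ lies in some chart for every small $\delta$. In any chart containing it, $x$ has the same $S$, $d$, $h$ as $\ox$, and $|\chi(x)-\chi(\ox)|\le\delta$.
\item[\rm(ii)] For every $u$, almost every run in $\cE$, every chart containing its limit, and all large $k_0$, the sequence $z_k=\Phi(x^{k_0+k})$ is a trajectory of the $\zeta$-model.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $U$ so small that Proposition~\ref{p:normal} applies and $\iota$ is the identity on $\Phi(U\cap X)$. Let $x=\Phi^{-1}(p,0)\in U$. The derivative of $T_i(\cdot,1)$ on $X$ at $x$ is $C_i(x)^\top$, and it induces a map of $\RR^S/\ker H(x)$. Through $H(x)$, this map is conjugate to $C_i(x)$ on $\operatorname{ran}H(x)$. Through $\Phi'(x)$, it is conjugate to the $q$-component of $q\mapsto(0,q)+B_i((p,0),1)q$.

The orbits of these last maps are $\zeta$-pseudo-orbits. Lemma~\ref{l:pseudo}(ii), applied to the vectors of a basis, gives $|\chi(x)-\chi(\ox)|\le\delta$. For each $\delta$, choose a countable subcover of the regular minimizers with $\chi>2\delta$.

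(ii) Almost surely each index is drawn infinitely often. By Proposition~\ref{p:normal}(i), the run eventually stays in $U\cap X$, where pinned updates do nothing. There $q\ne0$, since otherwise the run would be eventually constant.
\end{proof}

\begin{theorem}[Exact almost sure rate]\label{t:rate}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For every $u$, including $u=0$, almost surely on $\cE$,
\[
\lim_{k\to\infty}\frac1k\log\|x^k-x^\infty\|=-\chi(x^\infty),\qquad
\lim_{k\to\infty}\frac1k\log\big(F(x^k)-F(x^\infty)\big)=-2\chi(x^\infty).
\]
\end{theorem}

\begin{proof}
There are countably many choices of a chart, of $k_0$ and of the first $k_0$ indices. For each choice, apply Lemma~\ref{l:pseudo}(ii) and \eqref{e:tail} to the model. By Proposition~\ref{p:local}, almost surely on $\cE$ and for every small $\delta$, all limit points of $\frac1k\log\|q_k\|$ and $\frac1k\log\|x^k-x^\infty\|$ are within $2\delta$ of $-\chi(x^\infty)$. Let $\delta\to0$. The second limit follows from Proposition~\ref{p:normal}(ii).
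\end{proof}

\begin{remark}\label{r:prob}
If $x^0\in X\setminus\cM$ tends to $\ox$, then $\PP(\cE)\to1$. Indeed, the first $k_0$ iterates stay near $\ox$ by continuity. They keep $q\ne0$ because $a_i(\ox,w)H_{ii}<1$ for all admissible weights. Afterwards, \eqref{e:tail} keeps the run in the chart unless $\Gamma$ is large.
\end{remark}

\section{Law of the limit of VBSCD}\label{s:law}
From now on $d\ge1$. We fix $\ox$ and $\delta$, and work in the model \eqref{e:model}. The first lemma shows that $\Pi$ describes how the limit responds to a perturbation of the current point.

\begin{lemma}\label{l:sens}
Given $\oG\ge1$ and $\tau>0$, there are $\zeta_1>0$ and $n_1$ with the following property. If $\zeta\le\zeta_1$, $\Gamma(\vartheta^k\omega)\le\oG$ and $\|q_k\|\le\zeta_1$, then
\[
\Big\|\frac{\partial p_n}{\partial z_k}-\Pi(\vartheta^k\omega)\Big\|\le\tau\qquad\mbox{for all }n\ge k+n_1.
\]
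Moreover $\|\Pi(\vartheta^k\omega)\|\le M$, where $M$ depends on $\oG$ but not on $\tau$ or $\zeta$.
\end{lemma}

\begin{proof}
Take $k=0$. Let $\dot z_j=(\dot p_j,\dot q_j)$ be the derivative of $z_j$ along a unit vector $\dot z_0$. By \eqref{e:bounds},
\[
\dot z_{j+1}=A_{\omega_j}\dot z_j+r_j,\qquad\|r_j\|\le\zeta\|\dot q_j\|+\Lambda\|q_j\|\|\dot z_j\|.
\]
Lemma~\ref{l:pseudo}(i) gives $\|q_j\|\le\oG\zeta_1$. Put
\[
b=\max_i\|b_i\|,\quad M=1+\frac{2(b+\zeta_0)\oG}{1-e^{-\chi/2}},\quad\lambda=\frac{2\Lambda M}{\zeta_0},\quad Y_j=(\dot q_j,\lambda q_j).
\]
As long as $\|\dot p_j\|\le M$, we have
\[
\|r_j\|+\zeta\lambda\|q_j\|\le\big(2\zeta+\Lambda\oG\zeta_1+\zeta_0/2\big)\|Y_j\|\le\zeta_0\|Y_j\|,
\]
provided $\zeta_1$ is small. So $(Y_j)$ is a $\zeta_0$-pseudo-orbit up to that time. We may also assume $\|Y_0\|\le2$. Lemma~\ref{l:pseudo}(i) yields
\[
\|\dot p_{j+1}-\dot p_j\|\le(b+\zeta_0)\|Y_j\|\le2(b+\zeta_0)\oG e^{-\chi j/2}.
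\]
Summing gives $\|\dot p_{j+1}\|\le M$, so by induction these bounds hold for all $j$. They also hold for the linear system with $r_j=0$, whose limit is $\Pi\dot z_0$.

Choose $n_1$ so that both tails after time $n_1$ are at most $\tau/3$. Since $\|r_j\|\le(\zeta+\Lambda\oG\zeta_1)\|\dot z_j\|$, the two systems differ by at most $\tau/3$ at time $n_1$ once $\zeta_1$ is small.
\end{proof}

Call a time $k$ \emph{active} if $\omega_k\neq0$, and for such $k$ put
\[
v_k(\omega)=\Pi(\vartheta^{k+1}\omega)\,b_{\omega_k}\in V_0.
\]
To first order, this is the direction in which the weight used at time $k$ moves the limit. Given $l$ and $\oG$, call a window $[jl,(j+1)l)$ \emph{good} for $\omega$ if:
\begin{itemize}
\item[(W1)] $\Gamma(\vartheta^{k+1}\omega)\le\oG$ for every $k$ in the window;
\item[(W2)] every set of at least $\delta l$ active times in the window contains $k_1<\dots<k_d$ such that the matrix $(v_{k_1},\dots,v_{k_d})$ has smallest singular value at least $1/\oG$.
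\end{itemize}

\begin{lemma}\label{l:window}
There are $l$ and $\oG$ such that a window is good with probability greater than $1-\delta/2$.
\end{lemma}

\begin{proof}
The $q$-component of $b_i$ is $-a_iHe_i\ne0$. By Lemma~\ref{l:lin}(iii), each unit vector $\xi\in V_0$ has a radius $r_\xi>0$ with
\[
\PP\big(\omega_0\ne0,\ |\langle\xi,v_0\rangle|\le r_\xi\|v_0\|\big)<\delta/2.
\]
Cover the unit sphere by finitely many balls $\mathbb B(\xi;r_\xi)$, and apply the ergodic theorem to the corresponding events. For large $l$, with probability greater than $1-\delta/4$, every proper subspace of $V_0$ contains $v_k$ for fewer than $\delta l$ active times $k<l$. Each set of at least $\delta l$ active times then contains a basis. There are finitely many such sets, so a large $\oG$ gives (W1) and (W2) at a further cost of less than $\delta/4$.
\end{proof}

Fix these $l$ and $\oG$. They do not depend on $\zeta$. Let $\cT_T$ be the set of $\omega$ with $\Gamma(\omega)<\infty$ such that, for all $t\ge T$:
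\begin{itemize}
\item[(T1)] the word $\omega_0\cdots\omega_{t-1}$ has probability between $e^{-(h+\delta)t}$ and $e^{-(h-\delta)t}$, and its number of zeros is within $\delta t$ of $\pi_0t$;
\item[(T2)] all but $\delta t$ of the times $k<t$ lie in good windows contained in $[0,t)$.
\end{itemize}
Let $\cG_T(u,z_0)$ be the set of $\omega\in\cT_T$ whose trajectory from $z_0$ also satisfies, for all $t\ge T$:
\begin{itemize}
\item[(T3)] $\|p_t-p_\infty\|\le e^{-(\chi-\delta)t}$;
\item[(T4)] all but $\delta t$ of the times $k<t$ satisfy
\begin{equation}\label{e:T4}
e^{-(\chi+\delta)t}\le\|q_k\|\le\zeta,\qquad\min_{i\in S}|\langle e_i,q_k\rangle|\ge c\|q_k\|.
\end{equation}
\end{itemize}
The sets $\cG_T(u,z_0)$ increase with $T$. Their union has probability one for every $u$, by the ergodic theorem, Lemmas~\ref{l:pseudo} and~\ref{l:window}, and \eqref{e:tail}.

Let $\Delta_t(\omega,\omega')$ be the number of $k<t$ with $\omega_k\ne\omega_k'$.

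\begin{proposition}[Transversality]\label{p:trans}
If $\zeta$ is small enough, there are $C$ and $n_1$ with the following property. Let $z_0,z_0'$ be starting points of the model. Let $\omega\in\cT_T$, $t\ge T$, $n\ge t+n_1$ and $r\ge0$. Let $\alpha$ be a word of length $n$ with $\Delta_t(\omega,\alpha)>8\delta t$. Consider the arrays $u$ for which some $\omega'\in\cG_T(u,z_0')$ beginning with $\alpha$ satisfies
\[
\|p_\infty(\omega',u,z_0')-p_\infty(\omega,u,z_0)\|\le r.
\]
They lie in a set, jointly measurable in $(u,\omega)$, of $\QQ$-measure at most
\[
C\big(r+e^{-(\chi-\delta)n}\big)^d\,e^{d(\chi+2\delta)t}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of $d$ weights.} Call $k<t$ \emph{fresh} if $\alpha_k\ne0$ and $\alpha_k\ne\omega_k$. At a fresh time, the run $\alpha$ uses the variable $u_{k,\alpha_k}$, and the run $\omega$ does not depend on it.

Take $u$ and $\omega'$ as in the statement. By (T1), the numbers of zeros in $\omega$ and $\omega'$ before time $t$ differ by at most $2\delta t$. Hence $\Delta_t$ is at most $2\delta t$ plus twice the number of fresh times. So there are more than $3\delta t$ fresh times.

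By (T2) and (T4) for $\omega'$, more than $\delta t$ of them satisfy \eqref{e:T4} and lie in good windows inside $[0,t)$. There are at most $t/l$ such windows, so one contains at least $\delta l$ of these times. By (W2), we can choose $k_1<\dots<k_d$ among them so that $(v_{k_j}(\omega'))_j$ has smallest singular value at least $1/\oG$.

Call a tuple of fresh times \emph{admissible} if, for some extension of $\alpha$, it lies in one good window and has this singular value bound. Admissibility does not depend on $u$, and there are at most $t^d$ admissible tuples. Put $r'=r+e^{-(\chi-\delta)n}$. For an admissible tuple, let $E$ be the set of $u$ such that the run $\alpha$ satisfies \eqref{e:T4} at $k_1,\dots,k_d$ and
\[
\|p_n(\alpha,u,z_0')-p_\infty(\omega,u,z_0)\|\le r'.
\]
These sets are jointly measurable. By (T3), they cover the arrays in the statement.

\emph{Step 2: dependence on these weights.} Fix an admissible tuple and an extension $\omega'$ witnessing it. Write $i_j=\alpha_{k_j}$. Freeze all entries of $u$ except $y=(u_{k_j,i_j})_{j\le d}\in[-1,1]^d$. The point $p_\infty(\omega,u,z_0)$ is now fixed.

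Suppose that this section of $E$ contains a point $y^*$, and put $q_j^*=q_{k_j}(y^*)$. The vector $q_{k_1}$ does not depend on $y$. Each $q_{k_j}(y)$ is obtained from it by fewer than $l$ matrices, each within $\zeta$ of the corresponding invertible $C_i$. Hence, on the whole cube,
\[
\|q_{k_j}(y)-q_j^*\|\le C_1\zeta\|q_j^*\|.
\]
Here and in the next display, $C_1$ and $C_2$ denote constants independent of small $\zeta$ and of $t$. Put $\lambda_j=-c_{i_j}\gamma_{k_j}\langle e_{i_j},q_j^*\rangle$. By \eqref{e:bounds} and the last inequality in \eqref{e:T4},
\[
\frac{\partial z_{k_j+1}}{\partial y_j}=\gamma_{k_j}(\partial_wB_{i_j})\,q_{k_j}(y)=\lambda_j\big(b_{i_j}+\sigma_j(y)\big),\qquad\|\sigma_j(y)\|\le C_2\zeta.
\]
Also $\|q_{k_j+1}(y)\|=O(\zeta)$. So by (W1), Lemma~\ref{l:sens} applies at time $k_j+1$ when $\zeta$ is small. Choosing first $\tau$ and then $\zeta$ small, we obtain
\[
\Big\|\frac1{\lambda_j}\frac{\partial p_n}{\partial y_j}-v_{k_j}(\omega')\Big\|\le\tau(b+C_2\zeta)+MC_2\zeta\le\frac1{2d\,\oG}
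\]
on the whole cube. Integration along segments gives
\[
\|p_n(y)-p_n(y')\|\ge\frac{\min_j|\lambda_j|}{2\oG}\,\|y-y'\|.
\]

\emph{Step 3: volume.} The section of $E$ therefore has diameter at most $4\oG r'/\min_j|\lambda_j|$. By \eqref{e:T4},
\[
\min_j|\lambda_j|\ge c\,\big(\min_ic_i\big)\big(\min_{k<t}\gamma_k\big)e^{-(\chi+\delta)t}.
\]
Assumption~\ref{a2}(ii) gives $t/\min_{k<t}\gamma_k=O(e^{\delta t})$. Integrate over the frozen entries and sum over the at most $t^d$ tuples.
\end{proof}

We now explain how statements about the model pass to $\mu_u$. Let $\mu_{u,T}$ be the image under $p_\infty$ of $\PP$ restricted to $\cG_T(u,z_0)$. Fix a chart, $k_0$, the first $k_0$ indices and $T$. Call a \emph{piece} the event that the run has these first indices, lies in $\cE$, and follows the model from time $k_0$ with letters in $\cG_T(u,z_0)$. There are countably many pieces. By Proposition~\ref{p:local}, almost every run counted by $\mu_u$ belongs to pieces with arbitrarily small $\delta$.

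The law of $x^\infty$ on a piece is dominated by $\mu_u$. It is also dominated by the image of $\mu_{u,T}$ under the locally bi-Lipschitz map $p\mapsto\Phi^{-1}(p,0)$. If $\nu\le\mu$ are finite measures, then $\nu(\mathbb B(x;r))/\mu(\mathbb B(x;r))$ has a positive finite limit for $\nu$-almost every $x$ \cite[Theorem 2.12]{Mat}. So bounds on local dimensions pass from $\mu_{u,T}$ to $\mu_u$ at almost every limit in the piece. Absolute continuity passes to the piece directly.

Finally, $z_0$ depends only on the first $k_0$ indices and the first $k_0$ rows of $u$. We condition on these rows whenever we apply Proposition~\ref{p:trans}.

\subsection{The law for every kernel sequence}
\begin{theorem}\label{t:every}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For every $u$, including $u=0$, the following are true.
\begin{itemize}
\item[\rm(i)] At $\mu_u$-almost every $x$, the upper local dimension is at most $\min\{d(x),h(x)/\chi(x)\}$. For each $d\ge1$, the restriction of $\mu_u$ to $\{x:d(x)=d,\ d\chi(x)>h(x)\}$ is carried by an $\mathcal H^d$-null set.
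\item[\rm(ii)] $\mu_u$ gives zero mass to every $C^1$ hypersurface of a solution manifold $\cM$. In particular it has no atoms.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By L\'evy's zero--one law, for almost every $\omega\in\cG_T$ the conditional probability of $\cG_T$ given $\omega_0,\dots,\omega_{t-1}$ tends to one. So (T1) and (T3) give, for large $t$,
\[
\mu_{u,T}\big(\mathbb B(p_\infty(\omega);2e^{-(\chi-\delta)t})\big)\ge\tfrac12e^{-(h+\delta)t}.
\]
The upper local dimension is thus at most $(h+\delta)/(\chi-\delta)$. It is also at most $d$ almost everywhere, as for any finite measure on $\RR^d$. Pass to $\mu_u$ and let $\delta\to0$. For each $\beta<d$, the set where the upper local dimension is at most $\beta$ is $\mathcal H^d$-null. This gives the second claim.

(ii) For unit vectors $\xi\in V_0$, $\theta\in V_1$ and for $a\in\RR$, Lemma~\ref{l:lin}(iii) shows that
\[
\langle\xi,\Pi(0,\theta)\rangle+a=\langle\xi,\Pi(a\xi,\theta)\rangle\ne0\qquad\mbox{a.s.}
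\]
By compactness, and by tightness of $\Pi$ for large $|a|$, there is $\tau>0$ such that
\begin{equation}\label{e:anti}
\PP\big(|\langle\xi,\Pi(0,\theta)\rangle+a|\le2\tau\big)\le\tfrac12\qquad\mbox{for all }\xi,\theta,a.
\end{equation}
Choose $\Gamma'\ge1$ with $\PP(\Gamma>\Gamma')\le\frac14$, and take $\zeta$ as in Lemma~\ref{l:sens} for $(\Gamma',\tau)$.

Consider a model run whose limit lies on a hypersurface $\Sigma\subset V_0$. Near that limit write $\Sigma=\{\varphi=0\}$, with $\xi=\nabla\varphi(p_\infty)$ a unit vector. For large $k$, integrate Lemma~\ref{l:sens} along the segment from the fixed point $(p_k,0)$ to $z_k$. Every continuation from time $k$ with $\Gamma\le\Gamma'$ then has a limit $p'$ with
\[
\|p'-p_k-\Pi(0,q_k)\|\le\tau\|q_k\|.
\]
If $p'\in\Sigma$, then $\varphi(p_k)+\langle\xi,p'-p_k\rangle=o(\|q_k\|)$. So the event in \eqref{e:anti} occurs with $\theta=q_k/\|q_k\|$ and $a=\varphi(p_k)/\|q_k\|$.

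The conditional probability of ending on $\Sigma$ is therefore at most $\frac34$ for all large $k$. By L\'evy's zero--one law, ending on $\Sigma$ has probability zero.
\end{proof}

\subsection{Dimension of the law for almost every kernel sequence}
We first derive two estimates for pairs of runs with the same starting point. Put
\[
\delta'=\delta+8\delta\log N-8\delta\log(8\delta)-(1-8\delta)\log(1-8\delta),
\]
which tends to zero with $\delta$. At most $N$ letters have positive probability. So (T1) and the entropy bound for Hamming balls give, for every $\omega\in\cT_T$ and $t\ge T$,
\begin{equation}\label{e:ham}
\PP\big(\omega'\in\cT_T:\ \Delta_t(\omega,\omega')\le8\delta t\big)\le e^{-(h-\delta')t}.
\end{equation}
Now let $\omega,\omega'\in\cT_T$ satisfy $\Delta_t(\omega,\omega')>8\delta t$ for some $t\ge T$. Apply Proposition~\ref{p:trans} to the prefixes of $\omega'$ and let $n\to\infty$. Since probabilities are at most one, for $0<\beta\le d$ we get
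\begin{equation}\label{e:pair}
\QQ\big(\omega'\in\cG_T(u,z_0),\ \|p_\infty(\omega)-p_\infty(\omega')\|\le r\big)\le Cr^\beta e^{\beta(\chi+2\delta)t}.
\end{equation}

Suppose that $\varrho=h-\delta'-\beta(\chi+2\delta)>0$. For each pair, use \eqref{e:pair} at the first $t\ge T$ with $\Delta_t>8\delta t$. By \eqref{e:ham}, this time is finite for almost every pair in $\cT_T\times\cT_T$, and it exceeds $t$ with probability at most $e^{-(h-\delta')t}$. Fubini's theorem gives
\begin{equation}\label{e:corr}
\iint\mu_{u,T}(\mathbb B(p;r))\,d\mu_{u,T}(p)\,d\QQ(u)\le C'r^\beta,
\end{equation}
where $C'$ depends on $T$ and $\varrho$ but not on $r$.

For $n\ge T$, let $I_n(u,r)$ be the probability that two independent sequences lie in $\cG_T(u,z_0)$, satisfy $\Delta_n\le8\delta n$, and have limits within distance $r$. The same computation, with the first $t>n$ such that $\Delta_t>8\delta t$, gives
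\begin{equation}\label{e:close}
\int I_n(u,r)\,d\QQ(u)\le C'r^\beta e^{-\varrho n},
\end{equation}
with $C'$ independent of $n$ as well.

\begin{theorem}[Dimension formula]\label{t:dim}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For almost every $u$,
\[
\dim(\mu_u,x)=\min\Big\{d(x),\frac{h(x)}{\chi(x)}\Big\}\qquad\mbox{for $\mu_u$-almost every }x.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{t:every}(i) gives the upper bound. For the lower bound, take rational numbers
\[
0<\beta'<\beta<\min\{d,(h-\delta')/(\chi+2\delta)\}.
\]
By \eqref{e:corr}, the series $\sum_j2^{j\beta'}\mu_{u,T}(\mathbb B(p;2^{-j}))$ converges for almost every $u$ and $\mu_{u,T}$-almost every $p$. At such points the lower local dimension is at least $\beta'$. Pass to $\mu_u$ through the pieces and let $\delta\to0$, using Proposition~\ref{p:local}(i).
\end{proof}

\subsection{Slow convergence: a density, and no recovery}
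\begin{theorem}\label{t:slow}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For almost every $u$, the following are true for each $d\ge1$.
\begin{itemize}
\item[\rm(i)] The restriction of $\mu_u$ to $\{x:d(x)=d,\ d\chi(x)<h(x)\}$ is absolutely continuous with respect to $\mathcal H^d$.
\item[\rm(ii)] Every decoder fails on almost every run in $\cE$ whose limit lies in this set.
\end{itemize}
\end{theorem}

\begin{proof}
Almost every such run belongs to a piece with $\varrho=h-\delta'-d(\chi+2\delta)>0$. It suffices to treat the model of this piece, where \eqref{e:corr} and \eqref{e:close} hold with $\beta=d$.

(i) By Fatou's lemma, for almost every $u$ and $\mu_{u,T}$-almost every $p$,
\[
\liminf_{r\to0}r^{-d}\mu_{u,T}(\mathbb B(p;r))<\infty.
\]
This implies that $\mu_{u,T}$ is absolutely continuous \cite[Theorem 2.12]{Mat}.

(ii) By \eqref{e:close} and Fatou's lemma, the numbers $J_n(u)=\liminf_j2^{jd}I_n(u,2^{-j})$ have summable expectations. Fix $u$ such that (i) holds and $J_n(u)\to0$.

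For a word $\alpha$ of length $n$, let $\phi_\alpha$ be the density of $p_\infty$ on the sequences in $\cG_T$ that begin with $\alpha$. Lebesgue's differentiation theorem and Fatou's lemma give
\begin{equation}\label{e:overlap}
\sum_{\Delta_n(\alpha,\alpha')\le8\delta n}\int\phi_\alpha\phi_{\alpha'}\,dp\le CJ_n(u)\longrightarrow0.
\end{equation}

Suppose that a decoder succeeds with positive probability on the piece. Then there are a Borel map $\mathsf D$ on $V_0$ and an integer $n_0$ such that the set
\[
A=\{\omega\in\cG_T:\ \Delta_n(\omega,\mathsf D(p_\infty(\omega)))\le4\delta n\mbox{ for all }n\ge n_0\}
\]
has positive probability. Let $\phi^A$ be the density of $p_\infty$ on $A$. Split it by prefixes of length $n\ge n_0$ as $\phi^A=\sum_\alpha\phi^A_\alpha$, so that $\phi^A_\alpha\le\phi_\alpha$.

The function $\phi^A_\alpha$ vanishes almost everywhere on $\{p:\Delta_n(\alpha,\mathsf D(p))>4\delta n\}$. By the triangle inequality, $\phi^A_\alpha\phi^A_{\alpha'}=0$ almost everywhere unless $\Delta_n(\alpha,\alpha')\le8\delta n$. So \eqref{e:overlap} gives $\int(\phi^A)^2\,dp=0$, which contradicts $\PP(A)>0$.
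\end{proof}

\subsection{Fast convergence: the limit reveals the run}
The next proof is a counting argument of the kind used for random codes. By time $n$ there are about $e^{hn}$ typical histories. A history that is far from the true one ends near the same limit with probability about $e^{-d\chi n}$.

\begin{theorem}\label{t:fast}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. For almost every $u$, there is a decoder that succeeds on almost every run in $\cE$ with $d(x^\infty)\chi(x^\infty)>h(x^\infty)$.
\end{theorem}

\begin{proof}
Fix a chart with $d(\chi-\delta)>h+\delta$ and a large time $k_0$. Fix two lists of first $k_0$ indices that lead to starting points $z_0,z_0'$ of the model. Fix also $t\ge T$ and $\omega\in\cT_T$.

By (T1), at most $e^{(h+\delta)n}$ words of length $n\ge T$ begin a sequence of $\cT_T$. Apply Proposition~\ref{p:trans} with $r=0$ to those with $\Delta_t(\omega,\alpha)>8\delta t$. Consider the arrays $u$ for which some $\omega'\in\cG_T(u,z_0')$ has the same limit as $\omega$ and satisfies $\Delta_t(\omega,\omega')>8\delta t$. For every large $n$, they lie in a jointly measurable set of $\QQ$-measure at most
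\[
Ce^{d(\chi+2\delta)t}\,e^{-(d(\chi-\delta)-h-\delta)n}.
\]
This tends to zero. So the corresponding pairs $(u,\omega)$ lie in a $\QQ\otimes\PP$-null set.

We have fixed only countably many objects other than $u$ and $\omega$. Hence, for almost every $u$, there is a Borel set $\Omega_u$ of index sequences, of probability one, whose members have three properties. They avoid all these null sets, they satisfy Proposition~\ref{p:local}(ii), and their model letters lie in $\bigcup_T\cG_T$ for every applicable chart and $k_0$.

Take two runs in $\Omega_u\cap\cE$ with the same limit $x$, where $d(x)\chi(x)>h(x)$. For every small $\delta$, both follow the model of one chart from a common time $k_0$, and this chart has $d(\chi-\delta)>h+\delta$. Their letters satisfy (T1)--(T4) for a common $T$. Therefore $\Delta_t\le8\delta t$ for all $t\ge T$. As $\delta$ is arbitrary, the two records differ on a set of density zero.

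For each such limit $x$, select one run in $\Omega_u\cap\cE$ that converges to $x$, and output its record. By the Jankov--von Neumann theorem, the selection can be taken universally measurable. It becomes Borel after a change on a $\mu_u$-null set.
\end{proof}

\subsection{Location of the threshold}
\begin{corollary}\label{c:ls}
\begin{itemize}
\item[\rm(i)] At a regular minimizer with $a_i\|H\|\le\frac12$ for all free $i$, we have $d\chi<h$.
\item[\rm(ii)] Let $F(x)=\frac12\|Ax-y\|^2$, where $A\in\RR^{m\times N}$ has rank $m<N$ and unit columns, and $A^\top A$ is irreducible. Let $K_i(t)=t^2/2$, $\epsilon<1-\overline\gamma$ and $Ax^0\ne y$. Then $\PP(\cE)=1$, $d=N-m$, $h=\log N$ and
\[
\frac{\epsilon(2-\epsilon)\lambda_{\min}(AA^\top)}{2N}\le\chi\le\frac1m\log\frac1{1-\epsilon}.
\]
For almost every $u$, the output has a density on $\{Ax=y\}$ if
\[
\Big(\frac Nm-1\Big)\log\frac1{1-\epsilon}<\log N.
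\]
For almost every $u$, its law is singular and some decoder succeeds almost surely if
\[
\Big(1-\frac mN\Big)\frac{\epsilon(2-\epsilon)}2\,\lambda_{\min}(AA^\top)>\log N.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(i) On $[0,\frac12]$ we have $\log\frac1{1-t}\le2t\log2$. Also $\operatorname{tr}H\le(s-d)\|H\|$. So Lemma~\ref{l:lin}(i) gives $\chi\le(\log2)/N$. Since $d<s$ and $N\ge2$, we get $d\chi<\frac sN\log N\le h$.

(ii) All solutions are regular, with $H=A^\top A$ and $a_i=\epsilon$. A step with stepsize $\epsilon'=\epsilon/w\in(\epsilon/2,1)$ lowers $\|Ax-y\|^2$ by $\epsilon'(2-\epsilon')(\nabla_iF(x))^2$. So the residual decays geometrically in mean square, and the iterates converge to a solution almost surely. Each update is injective and fixes all solutions, so the run never terminates.

By \eqref{e:energy}, one step of the linear system multiplies the mean of $\langle q,H^+q\rangle$ by at most $1-\epsilon(2-\epsilon)\lambda_{\min}(AA^\top)/N$. Jensen's inequality gives the lower bound on $\chi$, and Lemma~\ref{l:lin}(i) gives the upper bound. Now apply Theorems~\ref{t:every}, \ref{t:slow} and~\ref{t:fast}.
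\end{proof}

Thus short steps, based on the norm of the whole Hessian, always lead to the slow regime. With coordinatewise steps the regime depends on the problem. If $A$ has bounded condition number, then $\lambda_{\min}(AA^\top)$ is of order $N/m$. For fixed $\epsilon$, both inequalities in (ii) then place the transition at $N/m$ of order $\log N$.

\begin{example}[``Almost every $u$'' cannot be replaced by ``every $u$'']\label{ex}
Take $F(x)=\frac12(x_1+x_2)^2$, $K_i(t)=t^2/2$, $x^0=(\frac12,\frac12)$ and $u=0$. Then $x_1^k+x_2^k=(1-\epsilon)^k$, and
\[
x_1^\infty-x_2^\infty=\epsilon\sum_{k\ge0}\pm(1-\epsilon)^k
\]
with independent fair signs. Its law is a Bernoulli convolution. Here $d=1$, $h=\log2$ and $\chi=\log\frac1{1-\epsilon}$, so $d\chi<h$ exactly when $\epsilon<\frac12$. For $1-\epsilon=(\sqrt5-1)/2$ the law is nevertheless singular, by a theorem of Erd\H{o}s~\cite{Erd}. Theorem~\ref{t:slow} shows that almost every perturbation of the kernels allowed by Assumption~\ref{a2} gives a density.
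\end{example}

\end{document}
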